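# Output Containment with Relative Output Measurements on Acyclic Graphs: A Short Proof and a Correction to the Optimal Design

Claude

*Autonomous unpublished manuscript*

## Summary

This paper revisits the output containment results of Mazouchi et al. [1]. Their setting has heterogeneous linear followers, marginally stable leaders, uniquely solvable regulator equations and an acyclic communication graph. Their containment theorem and their adaptive observer theorem (Theorems 1 and 2 of [1]) are proved together, at full strength, by one short induction over the followers. Their main theorem (Theorem 3 of [1]) adds that the gains of a discounted Riccati equation achieve containment. That statement is false, so it cannot be proved as printed: a scalar example violates it for every discount factor. It is replaced here by a necessary and sufficient condition. For small discount factors, the Riccati gains remove the containment error exactly when no follower needs a persistent input. If the cost instead penalizes the deviation from that input, then containment and optimality of the underlying full-information law hold together for all small discount factors.

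## 1 Introduction

In containment control, a group of followers uses local information to enter the convex hull of several leaders [2]. Heterogeneous linear followers are commonly treated by cooperative output regulation, as in Haghshenas et al. [3]. The adaptive distributed observer of Cai et al. [4] lets the followers estimate the leader's model, and Zuo et al. [5] use such observers for containment. Followers that measure only relative outputs are considered in Grip et al. [6] and Zhang et al. [7].

Mazouchi et al. [1] combine these features on an acyclic graph and add a discounted cost. Their analysis stacks all agents into one system. It uses a spectral lemma for the Laplacian [8], a similarity transformation of the closed loop, regulator equations for the whole network, and a separate argument for the adaptive observer. None of these steps is needed. Once the neighbors of a follower have converged, that follower obeys a few stable equations with exponentially small forcing.

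The ingredients of this argument are known. Loop-free graphs are used in cooperative regulation by Wang et al. [9]. Their triangular structure appears in Gul et al. [10, Corollary 2] and, for the state observer, in [1]. The tracking coordinate comes from classical regulator theory [11], the observer inequality is that of Zhang et al. [7], and Lemma 1 is a variant of a lemma of Cai et al. [4]. The simplification consists in running the entire proof one follower at a time. It relies on acyclicity, which [1] assumes and [3, 4] do not.

The optimal design raises a different issue. Jiao et al. [12, Remark 3] note that discounted linear quadratic tracking guarantees decay only of the discounted error. Kamalapurkar et al. [13, Remark 1] note that exact tracking generally needs a nonzero input. Penalizing the deviation from that input is an established remedy [13, 14]. The condition obtained below is a discounted, zero-error form of the stationary costate equations in Bernhard et al. [15, Eq. (15)].

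**The contributions, all under the assumptions of [1], are:**

1. A short, self-contained proof of Theorems 1 and 2 of [1] (Theorem 1).
2. A counterexample to Theorem 3 of [1] (Example 1), and the exact condition under which its conclusion holds (Theorem 2).
3. A version of that theorem with a modified input penalty, valid for all sufficiently small discount factors (Theorem 3).

Section 2 fixes the notation and Section 3 states the problem. Section 4 contains the short proof. Section 5 treats the optimal design, Section 6 gives the examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

The spectrum of a matrix $M$ is $\sigma(M)$. For functions on $[0,\infty)$, the notation $f\simeq g$ means that $\|f(t)-g(t)\|\le ce^{-\alpha t}$ for some $c,\alpha>0$, which may depend on the initial data. This relation is preserved by sums and by multiplication with bounded functions.

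### 2.2 Graph Theory

The followers are $\mathcal F=\{1,\dots,n\}$ and the leaders are $\mathcal R=\{n+1,\dots,n+m\}$. The edge weights are $a_{ij}\ge0$, and $j$ is a neighbor of $i$ when $a_{ij}>0$. Leaders have no neighbors.

**Assumption 1.** The graph is acyclic, and every follower is reachable from a leader.

Thus $d_i=\sum_j a_{ij}>0$ for $i\in\mathcal F$. Number the followers so that each neighbor of $i$ is a leader or a follower $j<i$. For a family $v=(v_j)$ indexed by all agents, write

$$\mathcal L_i v=\sum_j a_{ij}(v_i-v_j)=d_iv_i-\sum_j a_{ij}v_j .$$

The induction rests on the observation that

$$v_j\simeq0\ \text{ for all neighbors } j \text{ of } i\quad\Longrightarrow\quad \mathcal L_iv\simeq d_iv_i. \tag{1}$$

## 3 Output Containment Control: Problem and Protocol

The followers and leaders are

$$\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i\quad(i\in\mathcal F),\qquad \dot\omega_k=S\omega_k,\quad y_k=D\omega_k\quad(k\in\mathcal R). \tag{2}$$

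The remaining assumptions of [1] follow. The two rank conditions will not be used.

**Assumption 2.** Each $(A_i,B_i)$ is stabilizable.

**Assumption 3.** Each $(A_i,C_i)$ is detectable, and $C_i$ has full row rank.

**Assumption 4.** $S$ is marginally stable, so that $e^{St}$ is bounded for $t\ge0$, and $D$ has full row rank.

**Assumption 5.** For each $i\in\mathcal F$, exactly one pair $(\Pi_i,\Gamma_i)$ satisfies

$$\Pi_iS=A_i\Pi_i+B_i\Gamma_i,\qquad C_i\Pi_i=D. \tag{3}$$

**Assumption 6.** A follower may use only its outputs relative to its neighbors and the data they transmit.

Define the target of each agent recursively by

$$\omega_k^*=\omega_k\quad(k\in\mathcal R),\qquad \omega_i^*=\frac1{d_i}\sum_j a_{ij}\omega_j^*\quad(i=1,\dots,n). \tag{4}$$

Then $\mathcal L_i\omega^*=0$. By induction, $\omega_i^*$ is a convex combination of the leaders' states with constant coefficients. Hence $\dot\omega_i^*=S\omega_i^*$, the signal $\omega_i^*$ is bounded, and $D\omega_i^*$ lies in the convex hull of the leaders' outputs. With $\bar e_j=y_j-D\omega_j^*$, which is zero for leaders, the containment error is

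$$e_i=\mathcal L_iy=\mathcal L_i\bar e. \tag{5}$$

Put $\hat y_i=C_i\xi_i$ for followers. For leaders put $\hat y_k=y_k$, $\eta_k=\omega_k$, $S_k=S$ and $D_k=D$. The protocol of [1, Eqs. (13), (14), (35)–(37)], which respects Assumption 6, is

$$
\begin{aligned}
u_i&=K_i^1\xi_i+K_i^2\eta_i,\\
\dot\xi_i&=A_i\xi_i+B_iu_i+\mu_iF_i\,\mathcal L_i(y-\hat y),\\
\dot\eta_i&=S_i\eta_i-\beta_2\mathcal L_i\eta,\\
\dot S_i&=\beta_1\sum_ja_{ij}(S_j-S_i),\qquad \dot D_i=\beta_3\sum_ja_{ij}(D_j-D_i).
\end{aligned}\tag{6}
$$

Solutions exist for all $t\ge0$, because the last line is linear and the others are linear once it is solved. If every $S_i(0)=S$, then $S_i\equiv S$, and (6) reduces to the non-adaptive protocol [1, Eqs. (13)–(15)].

Throughout, the observer gains satisfy

$$\beta_1,\beta_2,\beta_3>0,\qquad 2\mu_id_i\ge1,\qquad F_i=\Phi_iC_i^TR_i^{-1}, \tag{7}$$

where $\Phi_i,E_i,R_i$ are positive definite and

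$$A_i\Phi_i+\Phi_iA_i^T+E_i-\Phi_iC_i^TR_i^{-1}C_i\Phi_i=0. \tag{8}$$

**Problem 1.** Choose $K_i^1,K_i^2$ so that the following hold.

- **Property 1.** When all $\omega_k=0$, the linear system for $(x,\xi,\eta)$ is asymptotically stable. For $S_i\equiv S$, this says that its constant matrix is Hurwitz.
- **Property 2.** For all initial conditions, $e_i(t)\to0$ for every $i\in\mathcal F$.

**Remark 1.** Let $[L_1\ L_2]$ be the follower rows of the Laplacian. The block $L_1$ is triangular with eigenvalues $\lambda_i=d_i$, and (4) computes the target $-(L_1^{-1}L_2\otimes I)\omega$ of [1] by forward substitution. The coupling condition in [1, Eq. (20)] is $\mu_i\ge1/(2\lambda_{i\min})$, where $\lambda_{i\min}$ is a minimum of these eigenvalues. Its index set is printed ambiguously, but the proof there applies the bound to $\lambda_i$. That instance is all that (7) requires.

## 4 Distributed Adaptive Observer and Containment: A Short Proof

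**Lemma 1.** Let $H(t)$ be continuous and converge to a Hurwitz matrix $H_\infty$. If $\dot z\simeq H(t)z$, then $z\simeq0$.

*Proof.* Write $\dot z=Hz+r$ with $r\simeq0$. Take $M>0$ with $H_\infty^TM+MH_\infty=-3I$, and let $V=z^TMz$. For large $t$ and $0<c\le1/\|M\|$,

$$\dot V\le-2\|z\|^2+2z^TMr\le-cV+\|Mr\|^2 .$$

For small $c$, the function $e^{ct}\|Mr\|^2$ is integrable, so $e^{ct}V$ is bounded. ∎

The lemma applies to a matrix-valued $z$ column by column. From now on, write

$$H_i=A_i+B_iK_i^1,\qquad \Delta_i=K_i^1\Pi_i+K_i^2-\Gamma_i .$$

**Theorem 1.** Let Assumptions 1–6 hold, and apply the protocol (6)–(8) with arbitrary initial conditions.

1. For any $K_i^1,K_i^2$, every follower satisfies $S_i\simeq S$, $D_i\simeq D$, $\eta_i\simeq\omega_i^*$, $D_i\eta_i\simeq D\omega_i^*$ and $\xi_i\simeq x_i$.
2. If every $H_i$ is Hurwitz and $K_i^2=\Gamma_i-K_i^1\Pi_i$, then $y_i\simeq D\omega_i^*$ and Problem 1 is solved. In particular, the outputs approach the leaders' convex hull exponentially.

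*Proof.* The matrix $G_i=A_i-\mu_id_iF_iC_i$ is Hurwitz, since (7) and (8) give

$$G_i\Phi_i+\Phi_iG_i^T=-E_i-(2\mu_id_i-1)\Phi_iC_i^TR_i^{-1}C_i\Phi_i<0 .$$

Consider the errors $\tilde S_j=S_j-S$, $\tilde D_j=D_j-D$, $\tilde\eta_j=\eta_j-\omega_j^*$ and $y_j-\hat y_j$. They vanish for leaders. Suppose inductively that they are $\simeq0$ for all neighbors of $i$, and let $\tilde x_i=x_i-\xi_i$. By (1), (6) and $\mathcal L_i\omega^*=0$,

$$
\begin{aligned}
\dot{\tilde S}_i&\simeq-\beta_1d_i\tilde S_i,\qquad \dot{\tilde D}_i\simeq-\beta_3d_i\tilde D_i,\qquad \dot{\tilde x}_i\simeq G_i\tilde x_i,\\
\dot{\tilde\eta}_i&\simeq(S_i-\beta_2d_iI)\tilde\eta_i+\tilde S_i\omega_i^* .
\end{aligned}
$$

Lemma 1 applied to the first line gives $\tilde S_i\simeq0$, $\tilde D_i\simeq0$ and $\tilde x_i\simeq0$, so also $y_i-\hat y_i=C_i\tilde x_i\simeq0$. In the second line, $\tilde S_i\omega_i^*\simeq0$, and the coefficient tends to the Hurwitz matrix $S-\beta_2d_iI$. Lemma 1 gives $\tilde\eta_i\simeq0$, which closes the induction. Finally, $D_i\eta_i-D\omega_i^*=D_i\tilde\eta_i+\tilde D_i\omega_i^*\simeq0$. This proves part 1.

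For part 2, let $z_i=x_i-\Pi_i\omega_i^*$. Part 1 gives $u_i\simeq K_i^1x_i+K_i^2\omega_i^*$, so (3) yields

$$\dot z_i=A_iz_i+B_i(u_i-\Gamma_i\omega_i^*)\simeq H_iz_i+B_i\Delta_i\omega_i^*,\qquad \bar e_i=C_iz_i. \tag{9}$$

Since $\Delta_i=0$, Lemma 1 gives $z_i\simeq0$. Hence $\bar e_i\simeq0$, and (5) gives Property 2. When all $\omega_k=0$, the same conclusions say that every solution $(x,\xi,\eta)$ tends to zero. For a linear system, this is Property 1. ∎

**Remark 2.** The first four relations of part 1 use only Assumptions 1 and 4, and they are Theorem 2 of [1]. The fifth is Lemma 2 of [1]. Part 2 with $S_i(0)=S$ is Theorem 1 of [1]. The proof in [1, Eq. (31)] inverts the output matrices, which requires them to be square. No such restriction arises here.

## 5 Optimal Output Containment Control Problem

This section uses two textbook results [16].

- **Sylvester equation.** If $\sigma(M)\cap\sigma(N)=\emptyset$, then $YN=MY+G$ has exactly one solution $Y$.
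- **Linear quadratic regulator.** Let $(A,B)$ be stabilizable, $(A,C)$ detectable and $Q,W>0$. Then $A^TX+XA+C^TQC-XBW^{-1}B^TX=0$ has exactly one solution $X\ge0$. It is also the only symmetric solution for which $A-BW^{-1}B^TX$ is Hurwitz. The law $u=-W^{-1}B^TXx$ minimizes $\int_0^\infty(x^TC^TQCx+u^TWu)\,dt$ subject to $\dot x=Ax+Bu$.

### 5.1 Problem Formulation

Given $Q_i,W_i>0$ and $\gamma_i>0$, the cost in [1] is

$$V_i=\int_0^\infty e^{-\gamma_it}\left(\bar e_i^TQ_i\bar e_i+u_i^TW_iu_i\right)dt. \tag{10}$$

**Problem 2.** Choose gains that solve Problem 1 and for which the full-information law $u_i=K_i^1x_i+K_i^2\omega_i^*$ minimizes (10).

As in [1, Remark 10], optimality refers to the law obtained when the estimates are exact. Let

$$P_i=\begin{bmatrix}A_i&0\\0&S\end{bmatrix},\qquad \bar B_i=\begin{bmatrix}B_i\\0\end{bmatrix},\qquad \bar C_i=\begin{bmatrix}C_i&-D\end{bmatrix}.$$

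The gains proposed in [1, Eqs. (60), (61)] are

$$[K_i^1\ \ K_i^2]=-W_i^{-1}\bar B_i^T\Psi_i, \tag{11}$$

$$P_i^T\Psi_i+\Psi_iP_i-\gamma_i\Psi_i+\bar C_i^TQ_i\bar C_i-\Psi_i\bar B_iW_i^{-1}\bar B_i^T\Psi_i=0,\qquad\Psi_i\ge0. \tag{12}$$

(The term $\Psi_iP_i$ is misprinted there as $P_i\Psi_i$.)

Multiplying states and inputs by $e^{-\gamma_it/2}$ turns (10) into an undiscounted cost for $(P_i-\frac{\gamma_i}2I,\bar B_i,\bar C_i)$. This system is stabilizable and detectable, by Assumptions 2 and 3 and because $S-\frac{\gamma_i}2I$ is Hurwitz. So $\Psi_i$ exists uniquely and (11) minimizes (10). The gains (11) therefore solve Problem 2 if and only if they solve Problem 1. Theorem 3 of [1] asserts that they do so whenever

$$\gamma_i\le2\big\|(\bar B_iW_i^{-1}\bar B_i^TQ_i)^{1/2}\big\|. \tag{13}$$

### 5.2 The Exact Condition

Choose coordinates in which $S=\operatorname{diag}(S_0,S_-)$, where $S_0$ has its spectrum on the imaginary axis and $S_-$ is Hurwitz. Let $J=[I\ \ 0]^T$, so that $SJ=JS_0$. If $S$ has no decaying modes, then $J=I$.

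**Lemma 2.** Under Assumptions 1–6, the protocol (6)–(8) solves Problem 1 if and only if $H_i$ is Hurwitz and $\Delta_iJ=0$ for every $i\in\mathcal F$.

*Proof.* If $\Delta_iJ=0$, then $\Delta_i\omega_i^*\simeq0$. Sufficiency then follows from (9) as in Theorem 1.

For necessity, start all estimates at their exact values. They remain exact, so $\dot x_i=H_ix_i+B_iK_i^2\omega_i^*$. Property 1 shows that $H_i$ is Hurwitz. Hence some $Y_i$ solves

$$Y_iS_0=H_iY_i+B_iK_i^2J .$$

For an arbitrary $w$, start every leader at $Jw$ and follower $i$ at $Y_iw$. Then $x_i=Y_ie^{S_0t}w$ and $\bar e_i=(C_iY_i-DJ)e^{S_0t}w$.

By Property 2, (5) and induction on $i$, this error tends to zero. By Assumption 4 it is a finite sum of constants and sinusoids, so it vanishes identically. Thus $C_iY_i=DJ$. Replacing the columns $\Pi_iJ$ and $\Gamma_iJ$ by $Y_i$ and $K_i^1Y_i+K_i^2J$ now produces a solution of (3). By uniqueness the columns are unchanged, which gives $\Delta_iJ=0$. ∎

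**Theorem 2.** Let Assumptions 1–6 hold. The protocol (6)–(8) with the gains (11) solves Problem 2 if and only if, for every $i\in\mathcal F$,

(a) $H_i$ is Hurwitz, and

(b) some matrix $\Lambda_i$ satisfies

$$(A_i-\gamma_iI)^T\Lambda_i+\Lambda_iS_0=0,\qquad B_i^T\Lambda_i=-W_i\Gamma_iJ. \tag{14}$$

Condition (a) holds for all sufficiently small $\gamma_i$. If $\gamma_i$ lies outside the finite set $\sigma(A_i)+\sigma(S_0)$, then (b) is equivalent to $\Gamma_iJ=0$.

*Proof.* Drop the index $i$, and let $[X\ \ Z]$ be the first block row of $\Psi$. Then $K^1=-W^{-1}B^TX$ and $K^2=-W^{-1}B^TZ$, and the first block row of (12) reads

$$(A-\gamma I)^TX+X(A+BK^1)+C^TQC=0, \tag{15}$$

$$(A-\gamma I)^TZ+ZS+XBK^2-C^TQD=0. \tag{16}$$

Multiply (15) on the right by $\Pi J$ and (16) by $J$, and add. By (3), the matrix $\Lambda^*=(X\Pi+Z)J$ satisfies the first of the identities

$$(A-\gamma I)^T\Lambda^*+\Lambda^*S_0+XB\Delta J=0,\qquad B^T\Lambda^*=-W(\Gamma+\Delta)J. \tag{17}$$

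The second follows from the formulas for the gains.

If $\Delta J=0$, then $\Lambda^*$ solves (14). Conversely, let $\Lambda$ solve (14), and put $M=\Lambda^*-\Lambda$. Subtracting (14) from (17) gives $\Delta J=-W^{-1}B^TM$, and then

$$(H-\gamma I)^TM+MS_0=0 .$$

Under (a), this Sylvester equation forces $M=0$, so $\Delta J=0$. The stated equivalence now follows from Lemma 2.

If $\gamma\notin\sigma(A)+\sigma(S_0)$, the first equation in (14) forces $\Lambda=0$, and the second becomes $\Gamma J=0$.

It remains to prove (a) for small $\gamma$. Equation (15) is the Riccati equation of $(A-\frac\gamma2I,B,C)$, and $X\ge0$. At $\gamma=0$ it has a solution $X_0$ with Hurwitz closed-loop matrix $H_0$. Its derivative in $X$ at that point is $Y\mapsto H_0^TY+YH_0$, which is invertible on symmetric matrices. For small $\gamma$, the implicit function theorem gives a symmetric solution $X_\gamma$ near $X_0$, so $A-BW^{-1}B^TX_\gamma$ is Hurwitz. This matrix stays Hurwitz when $\frac\gamma2I$ is subtracted, and therefore $X_\gamma=X$ by uniqueness. ∎

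### 5.3 A Cost Compatible with Containment

Follower $i$ needs the input $\Gamma_i\omega_i^*$ to stay on its target, and (10) charges for that input. Following [13, 14], replace (10) by

$$V_i'=\int_0^\infty e^{-\gamma_it}\left(\bar e_i^TQ_i\bar e_i+v_i^TW_iv_i\right)dt,\qquad v_i=u_i-\Gamma_i\omega_i^*. \tag{18}$$

**Theorem 3.** Let Assumptions 1–6 hold. Take $K_i^1$ from (11) and $K_i^2=\Gamma_i-K_i^1\Pi_i$. Suppose that every $H_i$ is Hurwitz, as is the case for all sufficiently small $\gamma_i$. Then the protocol (6)–(8) solves Problem 2 with (18) in place of (10), and $y_i\simeq D\omega_i^*$.

*Proof.* Theorem 1 solves Problem 1 and gives the convergence. By (9), $\dot z_i=A_iz_i+B_iv_i$ and $\bar e_i=C_iz_i$. After scaling by $e^{-\gamma_it/2}$, minimizing (18) is a regulator problem with Riccati equation (15). Its optimal law is $v_i=K_i^1z_i$, that is, $u_i=K_i^1x_i+K_i^2\omega_i^*$. ∎

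**Remark 3.** Like (11), these gains are computed from the model. The learning algorithm of [1, Section 5.2] is not analyzed here. Its target is the gain (11), to which Theorem 2 applies.

## 6 Examples

**Example 1 (Theorem 3 of [1] is false).** Connect one follower to two leaders with unit weights. Take

$$A=-1,\qquad S=0,\qquad B=C=D=Q=W=1 .$$

Assumptions 1–6 hold, with $\Pi=\Gamma=1$, and (13) allows every $\gamma\in(0,2]$. Equations (15) and (16) give

$$X^2+(2+\gamma)X=1,\qquad K^1=-X,\qquad K^2=\frac1{1+\gamma+X},$$

where $X$ is the positive root. By part 1 of Theorem 1, $\dot x\simeq-(1+X)x+K^2\omega^*$, with $\omega^*$ constant. Therefore

$$\lim_{t\to\infty}y(t)=\frac{\omega^*}{(1+X)(1+\gamma+X)}=\frac{\omega^*}{2+\gamma}.$$

Place the leaders at $1$ and $2$, so that $\omega^*=3/2$. The limit is below $3/4$, while the convex hull is $[1,2]$. Containment fails for every $\gamma>0$.

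The faulty step in [1] is the proof of its Lemma 5, which concludes that the augmented state approaches $\ker\Psi$. In this example zero cost requires $u\equiv0$ and $x\equiv\omega^*$, hence $x=\omega^*=0$. So $\ker\Psi=\{0\}$, which a state with constant $\omega^*\ne0$ cannot approach.

**Example 2 (the system simulated in [1]).** There $D=C_3=I_2$ and

$$S=\begin{bmatrix}1&-3\\1&-1\end{bmatrix},\qquad A_3=\begin{bmatrix}2&0\\2&2\end{bmatrix},\qquad B_3=\begin{bmatrix}-1\\-1\end{bmatrix}.$$

Thus $J=\Pi_3=I_2$ and $\Gamma_3=[1\ \ 3]\neq0$. The set $\sigma(A_3)+\sigma(S)=\{2\pm\sqrt{-2}\}$ contains no real number. By Theorem 2, the gains (11) fail to solve Problem 1 for all weights and discount factors, on any graph satisfying Assumption 1.

**Example 3 (the role of the discount factor).** Change Example 1 to $A=1$, so that $\Gamma=-1$. For $\gamma=2$, which (13) allows, (15) gives $X=1$ and $H=0$. Hence (13) does not imply condition (a).

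For $\gamma=1$, one finds $H=(1-\sqrt5)/2<0$, and $\Lambda=1$ solves (14). Problem 2 is then solved although $\Gamma\ne0$. The exceptional discount factors in Theorem 2 therefore cannot be ignored.

## 7 Conclusions

Under the assumptions of [1], observer convergence, internal stability and output containment follow from one decay lemma and one induction along the acyclic graph. The further claim that the discounted Riccati gains achieve containment is false in general, and Theorem 2 determines exactly when those gains solve the problem. For small discount factors, the same feedback gain with the regulator feed-forward gain achieves containment, and its full-information law is optimal for the cost (18).

## References

1. Mazouchi M, Naghibi-Sistani MB, Hosseini Sani SK, Tatari F, Modares H. Observer-based adaptive optimal output containment control problem of linear heterogeneous multi-agent systems with relative output measurements. arXiv:1803.11411; 2018.
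2. Ji M, Ferrari-Trecate G, Egerstedt M, Buffa A. Containment control in mobile networks. IEEE Transactions on Automatic Control. 2008;53(8):1972-1975.
3. Haghshenas H, Badamchizadeh MA, Baradarannia M. Containment control of heterogeneous linear multi-agent systems. Automatica. 2015;54:210-216.
4. Cai H, Lewis FL, Hu G, Huang J. The adaptive distributed observer approach to the cooperative output regulation of linear multi-agent systems. Automatica. 2017;75:299-305.
5. Zuo S, Song Y, Lewis FL, Davoudi A. Adaptive output containment control of heterogeneous multi-agent systems with unknown leaders. Automatica. 2018;92:235-239.
6. Grip HF, Yang T, Saberi A, Stoorvogel AA. Output synchronization for heterogeneous networks of non-introspective agents. Automatica. 2012;48(10):2444-2453.
7. Zhang H, Lewis FL, Das A. Optimal design for synchronization of cooperative systems: state feedback, observer and output feedback. IEEE Transactions on Automatic Control. 2011;56(8):1948-1952.
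8. Meng Z, Ren W, You Z. Distributed finite-time attitude containment control for multiple rigid bodies. Automatica. 2010;46(12):2092-2099.
9. Wang X, Hong Y, Huang J, Jiang ZP. A distributed control approach to a robust output regulation problem for multi-agent linear systems. IEEE Transactions on Automatic Control. 2010;55(12):2891-2895.
10. Gul KM, Sarsilmaz SB. Robust cooperative output regulation of discrete-time heterogeneous multi-agent systems. arXiv:2603.07783; 2026.
11. Francis BA. The linear multivariable regulator problem. SIAM Journal on Control and Optimization. 1977;15(3):486-505.
12. Jiao J, Trentelman HL, Camlibel MK. Distributed linear quadratic optimal control: compute locally and act globally. arXiv:1902.11244; 2019.
13. Kamalapurkar R, Andrews L, Walters P, Dixon WE. Model-based reinforcement learning for infinite-horizon approximate optimal tracking. arXiv:1506.00685; 2015.
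14. Gao W, Jiang ZP. Adaptive dynamic programming and adaptive optimal output regulation of linear systems. IEEE Transactions on Automatic Control. 2016;61(12):4164-4169.
15. Bernhard S, Adamy J. Optimal output regulation for square, over-actuated and under-actuated linear systems. arXiv:1810.12231; 2018.
16. Trentelman HL, Stoorvogel AA, Hautus M. Control Theory for Linear Systems. London: Springer; 2001.
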